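# Trading Pre-Shared Keys for Variance: Tight Bounds for Non-Interactive Noise on Threshold Secret Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

Das et al. observe that parties holding an $n$-out-of-$n$ sharing of a gradient can make it differentially private without interaction, by adding local noise to their shares. We determine how far this idea extends to $(n,t)$-threshold sharing. Each party publishes its share plus noise computed only from private coins and independent pre-shared keys. Any $t+1$ messages must yield an estimate, which may depend on who sent them. All $n$ messages together must satisfy concentrated differential privacy against $t$ semi-honest, computationally unbounded parties.

Suppose that any set of at most $a$ parties may share a key, and let $p=\min\{1,a/(n-t)\}$. For large noise scales and input ranges, we achieve $(t+1)(1+p)^2/p$ times the variance of the central Gaussian mechanism. This is optimal, including the constant, as $t,n-t\to\infty$, even against nonlinear noise and nonlinear decoders. With unrestricted keys the factor is $4(t+1)$, whereas pseudorandom secret sharing incurs $\binom nt$. With $\kappa\le2^{n-1}$ keys per party and $t/n$ bounded away from $0$ and $1$, the optimal factor is $\Theta(n^2/\log(2\kappa))$. Our messages can be exponentially long. In the same range of $t$, we show that a factor $O(n)$ requires this whenever the error is linear in the noise values.

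## Keywords

Differential Privacy, Threshold Secret Sharing, Distributed Noise Generation, Lower Bounds

## 1 Introduction

In secure and private training, gradients are secret-shared and must be perturbed by noise that no coalition can remove. Sampling this noise inside a secure computation is expensive. Das et al. [8] instead let each of the $n$ parties sample locally and secret-share its sample. Against $t$ corruptions, this gives $n/(n-t)$ times the variance that a trusted curator would add. We call this ratio the *overhead*.

For $t=n-1$, the sharing step can be dropped: each party adds its sample to its own share [8, Remark 4.1]. At this threshold, however, one absent party blocks reconstruction. At lower thresholds, their protocol exchanges noise shares for every coordinate of every gradient.

The known way to avoid this exchange is pseudorandom secret sharing [7], which Eriguchi et al. [10] apply to privacy noise. Every set of $n-t$ parties derives a sample from a common key. A coalition of size $t$ misses just one sample, so each sample must provide privacy on its own. The overhead is $\binom nt$.

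This leaves two questions. How small can the overhead of non-interactive noise be? And how much key material does it take?

### 1.1 Our Contributions

We study schemes in which each party publishes one noisy share, and every *quorum* of $t+1$ messages can be decoded. The sharing is linear, the noise does not depend on the shares, and privacy is information-theoretic. Section 2 defines the model and the optimal overhead $K^*$.

- *A scheme with overhead $4(t+1)$*: If all sets of at most $a$ parties share keys and $p=\min\{1,a/(n-t)\}$, then
$$\frac{t+1}{p}\;\le\;K^*\;\le\;(t+1)\frac{(1+p)^2}{p}\tag{1}$$
for all $1\le t<n$ (Corollary 3.2 and Theorem 4.2). In our scheme, a coalition's view is a post-processing of the central Gaussian mechanism.

- *A lower bound with the exact constant*: The upper bound in (1) is tight up to a factor $1-o(1)$ as $t,n-t\to\infty$, uniformly in $a$ (Theorem 4.3). This covers every linear sharing, every way of computing noise from the keys, and every decoder. With unrestricted keys, $K^*=(4-o(1))(t+1)$.

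- *A tight trade-off in the number of keys*: If $t/n$ is bounded away from $0$ and $1$, the best overhead with $\kappa\le2^{n-1}$ keys per party is $\Theta(n^2/\log(2\kappa))$. In the same range of $t$, if the errors are linear in $m$ noise values per party, the overhead is $\Omega(n^2/\log(nm))$ regardless of the keys (Corollary 3.2 and Theorem 4.2).

Unlike [8, 10], we let different quorums obtain different estimates, and we prove privacy for all of them jointly. Our scheme therefore releases a noisy value but does not produce a consistent sharing of it. Each party sends $\binom{n-1}{t}$ ring elements.

### 1.2 Our Techniques

The scheme attaches Gaussian samples to sets $B$ of parties. A quorum uses the samples of $B$ only if it meets $B$ in exactly one party. Consider a random ordering of the honest parties. Exactly one prefix ends at the first member of a given quorum. This fact yields a single short shift of the hidden samples that moves the estimate of *every* quorum by exactly one, which proves privacy.

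For the lower bounds, the coalition resamples keys that only it contributes to a quorum, and decodes again. This gives linear identities between the quorums' errors and the coalitions' likelihood ratios. Quorums with one honest member give our bounds up to constants. For the exact constant, we combine quorums with different numbers of honest members, using signed weights. The estimate then reduces to a polynomial in a killed random walk.

### 1.3 Related Work

The closest protocols are [8, 10]. The binomial growth of pseudorandomly shared noise also appears in threshold decryption [5]. Interactive samplers [11, 14] avoid the overhead by communicating for each sample. Sabater et al. [16] and Vithana et al. [17] use correlated noise to aggregate inputs that the parties hold in the clear. The one-round scheme of [17] estimates the mean of the responding parties only. Ball et al. [2] bound the share size of threshold schemes with binary reconstruction.

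Several ideas come from quantum query complexity. Our construction adapts Belovs's solution for group testing [3, Section 3], which uses sets that meet one input once and miss the other. The lower bounds follow the pattern of the adversary method [1], with negative weights [13]. The endpoint $a=1$ of our trade-off, $(t+1)(n-t)$, is the square of the known adversary bound for threshold functions; see [15] for the connection to span programs. Decoding again with altered corrupt inputs is the residual attack of [12].

### 1.4 Organization

Section 2 gives the model. Section 3 presents the scheme, and Section 4 proves the lower bounds. Section 5 compares concrete overheads, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Fix $1\le t<n$, and put $r=t+1$ and $h=n-t$. A *quorum* $S\subseteq[n]$ has size $r$, and a *coalition* $T\subseteq[n]$ has size $t$. Smaller coalitions see less and need no separate treatment. A set *misses* another if the two are disjoint.

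### 2.2 Secret Sharing and Keys

The secret is $x\in\{0,\dots,M\}$, viewed in $\mathbb Z_W$ for some $W>M$. A *linear sharing* is a homomorphism
$$L:\mathbb Z_W\times G_0\to G_1\times\dots\times G_n$$
of finite abelian groups. The shares are $s=L(x,\rho)$ for uniform $\rho\in G_0$.

A *key family* $\mathcal K$ is a family of nonempty subsets of $[n]$ that includes all singletons. For $A\in\mathcal K$, the parties in $A$ hold a key $R_A$. The keys have arbitrary distributions and are independent of each other and of $\rho$. Singleton keys are private coins. We often identify a key with its set $A$.

### 2.3 Threat Model and Privacy

**Definition 2.1.** In a *non-interactive scheme*, party $i$ computes $e_i\in G_i$ as an arbitrary function of $(R_A)_{A\ni i}$ and publishes $y_i=s_i+e_i$. Each quorum has an arbitrary real-valued decoder $\mathrm{Dec}_S$. The scheme has *error* $V$ if $\mathbb E(\mathrm{Dec}_S(y_S)-x)^2\le V$ for all $S$ and $x$.

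The view of $T$ consists of $s_T$, the keys that meet $T$, and all $n$ messages. All messages are included because a party that is late for the decoder may still be heard by the adversary.

**Definition 2.2.** A scheme is *$\sigma$-private* if, for all $T,x,x'$ and $\lambda>1$, the Rényi divergence of order $\lambda$ between the views of $T$ on $x$ and $x'$ is at most $\lambda(x-x')^2/(2\sigma^2)$.

This is the concentrated differential privacy guarantee [6] of $x+\mathcal N(0,\sigma^2)$. Here $\sigma$ is measured in units of the last fixed-point digit, so it is large in applications.

**Definition 2.3.** The *optimal overhead* $K^*(\mathcal K)$ is the infimum of all $K$ such that, for every sufficiently large $\sigma$ and every $M$, some $\sigma$-private scheme with key family $\mathcal K$ has error $K\sigma^2$.

### 2.4 Orthogonal Decomposition

We use the Efron–Stein decomposition [9]. Every square-integrable function of the keys can be written as $f=\sum_{\mathcal A\subseteq\mathcal K}f^{\mathcal A}$, where $f^{\mathcal A}$ depends only on the keys in $\mathcal A$. The maps $f\mapsto f^{\mathcal A}$ are projections onto mutually orthogonal subspaces. Averaging $f$ over the keys in $\mathcal E\subseteq\mathcal K$ keeps exactly the terms with $\mathcal A\cap\mathcal E=\emptyset$.

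## 3 Non-Interactive Noise from Shared Keys

A *fractional partition* of $B\subseteq[n]$ assigns weights $\omega_{B,A}\ge0$ to the keys $A\subseteq B$, with $\sum_{A\ni i}\omega_{B,A}=1$ for each $i\in B$. Suppose that, for $1\le k\le h$, every $k$-set has a fractional partition of total weight at most $k\tau_k^2$, where $\tau_k>0$. Fix these partitions and put
$$\Lambda=\sum_{k=1}^h\tau_k,\qquad b_k=\binom{h-1}{k-1},\qquad \alpha_k=\sqrt{\frac{\sigma^2\Lambda\tau_k}{h\,b_k}}.$$

We need a rounding rule under which the law of a sum depends only on the unrounded sum. As in classical quantization theory [18], we use a band-limited density:
$$\psi(z)=\frac38\left(\frac{\sin(\pi z/4)}{\pi z/4}\right)^4.$$
It has mean zero and variance $12/\pi^2<2$. Its characteristic function $\hat\psi$ vanishes outside $(-\pi,\pi)$. Poisson summation gives, for real $\eta$ and $|\xi|\le\pi$,
$$\sum_{z\in\mathbb Z}\psi(z-\eta)e^{\mathrm i\xi z}=e^{\mathrm i\xi\eta}\hat\psi(\xi).\tag{2}$$
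Let $\mathrm{Round}(\eta)$ equal $z\in\mathbb Z$ with probability $\psi(z-\eta)$. By (2), this is a distribution with mean $\eta$ and variance below $2$.

> **Algorithm 1: Non-interactive noisy release**
>
> 1. **Keys.** Key $R_A$ contains an independent standard Gaussian $g_{B,A}$ for each $B\supseteq A$ with $|B|\le h$.
> 2. **Sharing.** Each quorum $S$ has an independent additive sharing $x=\sum_{i\in S}s_{S,i}$ over $\mathbb Z_W$, as in [4]. Here $W\ge3M$.
> 3. **Noise.** For each $S\ni i$, party $i$ computes
> $$\eta_{S,i}=\sum_{B:\,B\cap S=\{i\}}\alpha_{|B|}\sum_{A\in\mathcal K:\ i\in A\subseteq B}\sqrt{\omega_{B,A}}\;g_{B,A}.$$
> It publishes $y_{S,i}=s_{S,i}+\mathrm{Round}(\eta_{S,i})\bmod W$, rounding with fresh private coins.
> 4. **Decoding.** Lift $\sum_{i\in S}y_{S,i}$ to $\big(\frac{M-W}2,\frac{M+W}2\big]$ and clamp it to $[0,M]$.

### 3.1 Privacy and Accuracy Guarantee

**Theorem 3.1.** *In Algorithm 1, the view of each coalition is a randomized function of $x+\mathcal N(0,\sigma^2)$. The scheme is therefore $\sigma$-private. It has error $r\Lambda^2\sigma^2/h+2r$, so $K^*(\mathcal K)\le r\Lambda^2/h$.*

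*Proof.* There are $b_k$ sets $B$ of size $k$ with $B\cap S=\{i\}$. Hence
$$\operatorname{Var}\eta_{S,i}=\sum_k b_k\alpha_k^2=\sigma^2\Lambda^2/h.$$
Different members of $S$ use different sets $B$, so their variances add. Rounding adds at most $2r$. A wrap-around requires noise of magnitude at least $M$, so lifting and clamping never increase the error.

Now fix $T$, and condition on the vector $g$ of all Gaussians. For a quorum $S$, let $I=S\setminus T$, which is nonempty. The shares $(s_{S,i})_{i\in S\cap T}$ and messages $(y_{S,i})_{i\in I}$ are uniform subject to having sum
$$x+\sum_{i\in I}\mathrm{Round}(\eta_{S,i})\pmod W.$$
By (2), the law of this sum depends on $(x,g)$ only through $x+\sum_{i\in I}\eta_{S,i}$. Different quorums use independent shares and rounding coins. The conditional law of the view is thus determined by these real numbers and by the Gaussians known to $T$.

Put $\gamma_k=1/(h\,b_k\alpha_k)$. Define $\delta_{B,A}=\gamma_{|B|}\sqrt{\omega_{B,A}}$ if $B$ misses $T$, and $\delta_{B,A}=0$ otherwise. Adding $\delta$ to $g$ changes no Gaussian known to $T$. With $d=|I|$, it increases $\sum_{i\in I}\eta_{S,i}$ by
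$$\sum_{k=1}^h\alpha_k\gamma_k\,d\binom{h-d}{k-1}=\sum_{k=1}^h\frac dh\cdot\frac{\binom{h-d}{k-1}}{\binom{h-1}{k-1}}=1.$$
The last equality holds because the $k$-th term is the probability that, in a random ordering of $[n]\setminus T$, the first member of $I$ has position $k$.

It follows that the view given $(x,g)$ has the same law as the view given $(0,g+x\delta)$. Moreover,
$$\|\delta\|^2\le\sum_k\gamma_k^2\binom hk k\tau_k^2=\sum_k\gamma_k^2\,h\,b_k\tau_k^2=\sum_k\frac{\tau_k}{\sigma^2\Lambda}=\frac1{\sigma^2}.$$
Given $z\sim\mathcal N(x,\sigma^2)$, the vector $z\delta+\mathcal N(0,\mathrm{Id}-\sigma^2\delta\delta^{\top})$ is distributed as $g+x\delta$. This gives the required simulation. ∎

**Corollary 3.2.**

*(a) If $\mathcal K$ contains all nonempty sets of size at most $a$, and $p=\min\{1,a/h\}$, then*
$$K^*(\mathcal K)\le\frac rh\Big(\sum_{k=1}^h\min\{k,a\}^{-1/2}\Big)^2\le r\,\frac{(1+p)^2}{p}.\tag{3}$$

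*(b) For $\kappa\ge1$ and $\ell=1+\lfloor\log_2\kappa\rfloor$, some family with at most $\kappa$ keys per party has $K^*(\mathcal K)\le4r\lceil n/\ell\rceil$.*

*Proof.* For (a), give equal weights to the subsets of size $\min\{k,a\}$ of a $k$-set. Then we may take $\tau_k=\min\{k,a\}^{-1/2}$, and
$$\frac{\Lambda}{\sqrt h}=\frac1h\sum_{k=1}^h\min\{k/h,p\}^{-1/2}\le\int_0^1\min\{z,p\}^{-1/2}dz=\frac{1+p}{\sqrt p}.\tag{4}$$

For (b), split the parties into $\lceil n/\ell\rceil$ blocks of size at most $\ell$. Give a key to each nonempty subset of each block, so that a party holds at most $2^{\ell-1}\le\kappa$ keys. Partitioning $B$ along the blocks allows $\tau_k^2=\lceil n/\ell\rceil/k$. Finally, $\sum_{k\le h}k^{-1/2}\le2\sqrt h$. ∎

**Remark 3.3.** Algorithm 1 can start from any perfectly private $(n,t)$-linear sharing over $\mathbb Z_W$, at the cost of $n-1$ pairwise keys per party. Party $i$ takes its term in the reconstruction sum for $S$. For each other $j\in S$, it adds or subtracts a fresh uniform mask shared with $j$, with signs chosen so that the masks cancel. The honest messages are again uniform subject to their sum, so the proof applies.

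## 4 Lower Bounds

### 4.1 A Resampling Identity

**Lemma 4.1.** *Consider a $\sigma$-private scheme with error $V$, where $M>2\sqrt V$. There are square-integrable functions $u_S,v_T$ of the keys with the following properties.*

1. *We have $v_T^{\mathcal A}=0$ unless $T$ misses some member of $\mathcal A$.*
2. *For all $S,T$ and every family $\mathcal E$ of keys that miss $S\setminus T$,*
$$\sum_{\mathcal A:\,\mathcal A\cap\mathcal E=\emptyset}\langle u_S^{\mathcal A},v_T^{\mathcal A}\rangle=1.\tag{5}$$
3. *The quantity $Q=\max_S\|u_S\|\cdot\max_T\|v_T\|$ satisfies*
$$Q^2\le\frac{V\,(e^{1/\sigma^2}-1)}{(1-2\sqrt V/M)^2}.\tag{6}$$

*Proof.* Let $F_{S,x}=\mathbb E_\rho\,\mathrm{Dec}_S(L(x,\rho)_S+e_S)$, which is a function of the keys. Put
$$\beta_S=\frac{\mathbb EF_{S,M}-\mathbb EF_{S,0}}M,\qquad u_S=\frac1{\beta_SM}\sum_{x=0}^{M-1}(F_{S,x}-x).$$
Jensen's inequality gives $\|F_{S,x}-x\|\le\sqrt V$. Hence $\beta_S\ge1-2\sqrt V/M$ and $\|u_S\|\le\sqrt V/\beta_S$.

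Let $Z=L(0,G_0)$. For $b\in\{0,1\}$, let $O_b$ consist of the coset $e+L(b,0)+Z$ and the keys that meet $T$. When $x=b$, this coset is $y+Z$, so $O_b$ is a function of the view. Let $1+v_T$ be the likelihood ratio of $O_1$ to $O_0$, evaluated at $O_0$. Privacy at order two gives $\|v_T\|^2\le e^{1/\sigma^2}-1$, which proves (6).

For bounded $\Phi$,
$$\langle\Phi(O_0),v_T\rangle=\mathbb E\Phi(O_1)-\mathbb E\Phi(O_0).\tag{7}$$
Taking $\Phi$ to depend only on the keys that meet $T$ shows that $v_T$ has conditional mean zero given those keys. This is property 1.

For property 2, fix $x<M$ and define $\Phi$ as the expected result of the following procedure. Choose a uniform representative of the coset and add $L(x,0)$. Subtract the corrupt parties' noise. Recompute their noise with the keys in $\mathcal E$ resampled, add it back, and apply $\mathrm{Dec}_S$.

No party in $S\setminus T$ holds a key in $\mathcal E$. So $\Phi(O_b)$ is $F_{S,x+b}$ averaged over the keys in $\mathcal E$, and the right side of (7) is $\mathbb EF_{S,x+1}-\mathbb EF_{S,x}$. Sum over $x$, divide by $\beta_SM$, and use $\mathbb Ev_T=0$ to obtain (5). ∎

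Letting $M\to\infty$ and then $\sigma\to\infty$ in (6) shows that any bound $Q^2\ge K$ valid for all schemes gives $K^*\ge K$. For finite parameters, (6) applies directly.

For uniform $S$ and $T$, write $\mu_{\mathcal A}^2=\mathbb E\|u_S^{\mathcal A}\|^2$ and $\nu_{\mathcal A}^2=\mathbb E\|v_T^{\mathcal A}\|^2$. Orthogonality and Cauchy–Schwarz give $\sum_{\mathcal A}\mu_{\mathcal A}\nu_{\mathcal A}\le Q$. Under any coupling of uniform $S$ and $T$, an event $E$ with $\mathbb P[E\mid S]\le\pi_1$ and $\mathbb P[E\mid T]\le\pi_2$ satisfies
$$\mathbb E\big[\mathbf 1_E\,|\langle u_S^{\mathcal A},v_T^{\mathcal A}\rangle|\big]\le\sqrt{\pi_1\pi_2}\;\mu_{\mathcal A}\nu_{\mathcal A}.\tag{8}$$

### 4.2 Key Size, Key Count and Message Length

**Theorem 4.2.**

*(a) If every key is held by at most $a$ parties, then $K^*(\mathcal K)\ge rh/\min\{a,h\}$.*

*(b) If every party holds at most $\kappa$ keys, then*
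$$K^*(\mathcal K)\ge\frac{rh}{4\lceil\ln(2\kappa)/\ln(n/h)\rceil}.$$

*(c) Suppose that in a $\sigma$-private scheme with error $V$, each quorum outputs $x+E_S$. Suppose also that the $E_S$ are functions of the keys that span a real vector space of dimension at most $N$. Then, for any key family,*
$$V\,(e^{1/\sigma^2}-1)\ge\frac{rh}{4\lceil\ln(Nrh)/\ln(n/h)\rceil}.$$

If each party adds $m$ noise values and reconstruction is linear without wrap-around, then (c) applies with $N=nm$.

*Proof.* Choose $T$ and $i\notin T$ uniformly, and let $S=T\cup\{i\}$. Apply (5) with $\mathcal E$ the family of keys not held by $i$. For nonempty $\mathcal A$, let $C_{\mathcal A}$ be the intersection of its members.

A term can contribute only if $i\in C_{\mathcal A}$ and $T$ misses a member of $\mathcal A$. In that case $S\cap C_{\mathcal A}=\{i\}$. This event has probability at most $1/r$ given $S$, and at most $\min\{|C_{\mathcal A}|,h\}/h$ given $T$. By (8), for any $a$, the terms with $|C_{\mathcal A}|\le a$ have total expected absolute value at most
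$$Q\sqrt{\min\{a,h\}/(rh)}.\tag{9}$$
In case (a) there are no other terms, and the claim follows.

For (b), let $a=\lceil\ln(2\kappa)/\ln(n/h)\rceil$. Call $(T,i)$ *good* if $T$ meets every key that contains $i$ and has size above $a$. A pair fails to be good with probability at most $\kappa(h/n)^a\le1/2$. For a good pair, no term with $|C_{\mathcal A}|>a$ contributes. Multiplying (5) by the indicator of goodness and taking expectations shows that (9) is at least $1/2$.

For (c), the proof of Lemma 4.1 gives $\beta_S=1$ and $u_S=E_S$ for any $M\ge1$. Thus $Q^2\le V(e^{1/\sigma^2}-1)$. Let $a=\lceil\ln(Nrh)/\ln(n/h)\rceil$. Let $\Pi_T$ project onto the components with $|C_{\mathcal A}|>a$ and $C_{\mathcal A}\cap T=\emptyset$. For an orthonormal basis $(f_l)$ of the span of the $E_S$,
$$\|\Pi_Tu_S\|^2\le\|u_S\|^2\sum_l\|\Pi_Tf_l\|^2,\qquad\mathbb E_T\sum_l\|\Pi_Tf_l\|^2\le N(h/n)^a\le\frac1{rh}.$$
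The terms with $|C_{\mathcal A}|>a$ therefore contribute at most $Q/\sqrt{rh}$ in expectation. Together with (9), this gives $1\le2Q\sqrt{a/(rh)}$. ∎

Part (b) and Corollary 3.2(b) give the trade-off $\Theta(n^2/\log(2\kappa))$ stated in Section 1.1.

### 4.3 The Exact Constant

**Theorem 4.3.** *Let $\mathcal K$ consist of all nonempty sets of size at most $a$, and let $p=\min\{1,a/h\}$. As $\min\{t,h\}\to\infty$, uniformly in $a$,*
$$K^*(\mathcal K)=(1-o(1))\;r\,\frac{(1+p)^2}{p}.$$

#### 4.3.1 Overview of Proof Technique

We take a linear combination of the identities (5) over quorums with $1,\dots,J+1$ honest members. A nonlinear component may involve many keys. We first show that it matters only when one quorum member holds all of its keys that have small intersection with the quorum. The component then behaves like a single key, and we can bound it by a spectral argument.

#### 4.3.2 Proof of Theorem 4.3

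The upper bound is (3). For the lower bound, we prove the following for each *fixed* $p\in(0,1]$: if $\min\{a,h\}\le ph$, then $Q^2\ge(1-o(1))\,r(1+p)^2/p$.

This suffices for uniformity. Any sequence of parameters has a subsequence along which $\min\{1,a/h\}$ converges. If the limit is zero, Theorem 4.2(a) is already asymptotically tight. Otherwise, apply the claim with $p$ arbitrarily close to the limit from above, or with $p=1$.

**Step 1: The weights.** Fix $\varepsilon>0$. Truncate $\min\{1-q,p\}^{-1/2}$ at a large constant, and approximate the result from below on $[-1,1]$ by Weierstrass's theorem. By the integral in (4), we obtain a polynomial $P(q)=\sum_{j=0}^Jw_jq^j$ with
$$0\le P(q)\le\min\{1-q,p\}^{-1/2}\ \text{ on }[-1,1),\qquad\int_0^1P\ge\frac{1+p}{\sqrt p}-\varepsilon.\tag{10}$$
Let $\|w\|_1=\sum_j|w_j|$. Fix an integer $D\ge J+2$, and assume $r>D$ and $h>J$. Put
$$c_j=\frac{w_j(h-j)}{(j+1)h}.$$
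Then $\sum_jc_j\to\int_0^1P$ as $h\to\infty$.

**Step 2: The couplings.** Experiment $j$ makes the following uniform choices:

- a set $U\subseteq[n]$ of size $r-D$;
- a set $Y\subseteq U^c$ of size $D-1$;
- a set $Y'\subseteq U^c$ of size $D-1$ with $|Y'\setminus Y|=j$;
- one of the $h-j$ parties $i$ outside $U\cup Y\cup Y'$.

Set $T=U\cup Y$, $S=U\cup Y'\cup\{i\}$ and $I=S\setminus T$. Both $S$ and $T$ are uniform. Given $S$, the set $I$ is a uniform $(j+1)$-subset of $S$. Given $(S,T)$, the party $i$ is uniform in $I$.

Call $A\cap S$ the *trace* of a key $A$. Apply (5) with $\mathcal E$ the family of keys that miss $I$ and have traces of size at most $2D$. Take expectations in experiment $j$, multiply by $c_j$, and sum over $j$. The right side is $\sum_jc_j$. We now bound the contribution of a fixed $\mathcal A$ to the left side, and drop $\mathcal A$ from $u,v,\mu,\nu$.

**Step 3: Quorums without a root.** A nonzero term requires some $A_0\in\mathcal A$ that misses $T$. Its trace lies in $I$, so it has size at most $D$. We may therefore restrict to quorums on which $\mathcal A$ has a trace of size at most $D$.

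Let $H_1$ be the intersection of the traces of size at most $D$ of members of $\mathcal A$. Define $H_2$ in the same way with $2D$, so that $H_2\subseteq H_1$. Say that $S$ has *root* $i_0$ if $H_1=H_2=\{i_0\}$. If $S$ has no root, there are two cases.

- If $|H_1|\ge2$, a nonzero term requires $H_1\subseteq A_0\cap S\subseteq I$. So $I$ contains a fixed pair.
- If $H_2=\emptyset$, fix a trace $X$ of size at most $D$. For each $z\in X$, fix a trace $X_z$ of size at most $2D$ that omits $z$. Since $\mathcal A\cap\mathcal E=\emptyset$, the set $I$ meets all these traces. So $I$ contains one of at most $2D^2$ fixed pairs.

A fixed pair lies in $I$ with probability at most $(D/r)^2$. By (8), quorums without a root contribute at most
$$\sqrt2\,\|w\|_1D^2\mu\nu/r.\tag{11}$$

**Step 4: Quorums with a root.** If $S$ has a root and $v_T\ne0$, then the root lies in $A_0\cap S\subseteq I$. It also lies in every trace of size at most $2D$, so $\mathcal A\cap\mathcal E=\emptyset$ holds automatically. Since $i$ is uniform in $I$, these quorums contribute
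$$(j+1)\,\mathbb E\big[\mathbf 1\{S\text{ has root }i\}\langle u_S,v_T\rangle\big]\tag{12}$$
in experiment $j$.

Condition on $U$. Let $C$ be the intersection of all $A\in\mathcal A$ with $|A\cap U|\le D$, and let $k=|C|$. Suppose the integrand in (12) is nonzero. Then $C\subseteq A_0$, so $C$ misses $T$ and $k\le\min\{a,h\}\le ph$. Since $U\subseteq S$ and $|S\setminus U|=D$, we also have $H_2\subseteq C\cap S\subseteq H_1$. Thus $C\cap S=\{i\}$.

We may therefore restrict to those $U$ for which $C\subseteq U^c$ and $1\le k\le ph$. We may also require $i\in C$ and $Y,Y'\in\mathcal Y$, where $\mathcal Y$ is the family of $(D-1)$-subsets of $U^c\setminus C$.

Let $\Gamma_j$ be the transition matrix from $Y$ to $Y'$ in experiment $j$, restricted to $\mathcal Y\times\mathcal Y$. It is symmetric. On $\mathcal Y$, define
$$\bar u(Y')=\sum_{i\in C}\mathbf 1\{U\cup Y'\cup\{i\}\text{ has root }i\}\,u_{U\cup Y'\cup\{i\}},\qquad\bar v(Y)=v_{U\cup Y}.$$
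Extend both by zero, and take inner products under the uniform measure on $(D-1)$-subsets of $U^c$. Given $U$, expression (12) equals $\frac{j+1}{h-j}\langle\bar u,\Gamma_j\bar v\rangle$. Its weighted sum over $j$ is
$$\frac1h\Big\langle\bar u,\sum_jw_j\Gamma_j\bar v\Big\rangle.\tag{13}$$

Let $m_U^2=\mathbb E[\mathbf 1\{S\text{ has root }i\}\|u_S\|^2\mid U]$ in experiment $0$. Cauchy–Schwarz over the $k$ terms of $\bar u$ gives the first bound below. The second holds because $i$ is uniform in $S$, and the third because $T$ is uniform:
$$\|\bar u\|^2\le kh\,m_U^2,\qquad\mathbb E_Um_U^2\le\mu^2/r,\qquad\mathbb E_U\|\bar v\|^2\le\nu^2.\tag{14}$$

**Step 5: The spectral bound.** Consider the walk on $(D-1)$-subsets of $U^c$ that swaps a uniform member for one of the $h$ non-members. The matrix $\Gamma_1$ describes this walk, killed on leaving $\mathcal Y$. Its row sums are $1-k/h$, so each eigenvalue $q$ lies in $[-1,1-k/h]$. Hence $\min\{1-q,p\}\ge k/h$, and (10) gives
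$$\|P(\Gamma_1)\|\le\sqrt{h/k}.$$

Call $j$ steps of the unkilled walk *fresh* if no element is swapped twice. The probability $\zeta_j$ of not being fresh does not depend on the start, and it is at most $\zeta/2$, where
$$\zeta=J^2\Big(\frac1{D-1}+\frac1h\Big).$$
A fresh walk ends at a uniform set at distance $j$. If it starts in $\mathcal Y$, it stays in $\mathcal Y$ exactly when it ends there. Therefore $\Gamma_1^j-(1-\zeta_j)\Gamma_j$ is symmetric and nonnegative, with row sums at most $\zeta_j$. It follows that $\|\Gamma_j-\Gamma_1^j\|\le\zeta$, and so
$$\Big\|\sum_jw_j\Gamma_j\Big\|\le\sqrt{h/k}+\zeta\|w\|_1.$$
The same norm bound holds on functions with values in a Hilbert space. By (14) and $k\le h$, the expected absolute value of (13) is at most
$$(1+\zeta\|w\|_1)\,\mu\nu/\sqrt r.\tag{15}$$

**Step 6: Summing the components.** Adding (11) and (15) over all $\mathcal A$ gives
$$\sum_jc_j\le\frac Q{\sqrt r}\left(1+\zeta\|w\|_1+\frac{\sqrt2\,\|w\|_1D^2}{\sqrt r}\right).$$
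Let $r,h\to\infty$, then $D\to\infty$, and finally $\varepsilon\to0$. By (10), $\liminf Q/\sqrt r\ge(1+p)/\sqrt p$. ∎

## 5 Evaluation

Table 1 evaluates the first bound in (3) for ten parties, the largest group considered in [8]. The entries are computed from the formulas, not measured.

| $t$ | Interactive sharing [8] | Pseudorandom sharing | Algorithm 1, $a=1$ | Algorithm 1, $a=2$ | Algorithm 1, $a=n-t$ |
|---|---|---|---|---|---|
| 3 | 1.4 | 120 | 28 | 15.7 | 9.2 |
| 5 | 2 | 252 | 30 | 17.6 | 12.5 |
| 7 | 3.3 | 120 | 24 | 15.5 | 13.9 |
| 9 | 10 | 10 | 10 | 10 | 10 |

**Table 1: Variance overhead for $n=10$.**

At $t=5$, the variance is about twenty times smaller than with pseudorandom sharing, and each party sends 126 ring elements per coordinate. The last row is optimal by Theorem 4.2(a), so the overhead of [8, Remark 4.1] cannot be improved in this model by any keys. For $1\le t\le n-2$, every non-interactive scheme has overhead at least $t+1>n/(n-t)$. At these thresholds, the sharing step of [8] gives accuracy that no key family can match.

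## 6 Conclusion

For share-independent noise on linear threshold shares, with information-theoretic privacy and estimates that may differ between quorums, the optimal overhead with unrestricted keys is $(4-o(1))(t+1)$ as $t,n-t\to\infty$. We also determined its asymptotic dependence on key size and, when $t/n$ is bounded away from $0$ and $1$, its order of growth in the number of keys. Two questions remain open: whether the message-length bound of Theorem 4.2(c) can be matched, and how many keys are needed when $t=o(n)$. Our scheme uses exact Gaussians in its keys, and we have not analyzed a finite-precision implementation.

## References

[1] A. Ambainis. 2002. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64(4).

[2] M. Ball, A. Çakan, and T. Malkin. 2021. Linear threshold secret-sharing with binary reconstruction. ECCC TR21-050.

[3] A. Belovs. 2015. Quantum algorithms for learning symmetric juntas via the adversary bound. *Computational Complexity* 24. arXiv:1311.6777.

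[4] J. Benaloh and J. Leichter. 1988. Generalized secret sharing and monotone functions. In *CRYPTO*.

[5] R. Bendlin and I. Damgård. 2010. Threshold decryption and zero-knowledge proofs for lattice-based cryptosystems. In *TCC*.

[6] M. Bun and T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*.

[7] R. Cramer, I. Damgård, and Y. Ishai. 2005. Share conversion, pseudorandom secret-sharing and applications to secure computation. In *TCC*.

[8] S. Das, S. Ray Chowdhury, N. Chandran, D. Gupta, S. Lokam, and R. Sharma. 2025. Communication efficient secure and private multi-party deep learning. *PoPETs* 2025(1), 169–183.

[9] B. Efron and C. Stein. 1981. The jackknife estimate of variance. *Ann. Statist.* 9(3).

[10] R. Eriguchi, A. Ichikawa, N. Kunihiro, and K. Nuida. 2022. Efficient noise generation protocols for differentially private multiparty computation. ePrint 2022/1391.

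[11] O. Franzese, C. Fang, R. Garg, S. Jha, N. Papernot, X. Wang, and A. Dziedzic. 2025. Secure noise sampling for differentially private collaborative learning. ePrint 2025/1025.

[12] S. Halevi, Y. Lindell, and B. Pinkas. 2011. Secure computation on the web: Computing without simultaneous interaction. In *CRYPTO*.

[13] P. Høyer, T. Lee, and R. Špalek. 2007. Negative weights make adversaries stronger. In *STOC*.

[14] H. Keller, H. Möllering, T. Schneider, O. Tkachenko, and L. Zhao. 2023. Secure noise sampling for DP in MPC with finite precision. ePrint 2023/1594.

[15] B. Reichardt. 2009. Span programs and quantum query complexity: The general adversary bound is nearly tight for every Boolean function. In *FOCS*.

[16] C. Sabater, A. Bellet, and J. Ramon. 2020. An accurate, scalable and verifiable protocol for federated differentially private averaging. arXiv:2006.07218.

[17] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong. 2024. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289.

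[18] B. Widrow and I. Kollár. 2008. *Quantization Noise*. Cambridge University Press.
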